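# The price of determinism: Exact constants and proper learning under targeted poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification when an adversary who knows the test example may replace a fraction $\eta$ of the training sample. In this model, deterministic learners lose a multiplicative factor over the best error in the class. We determine this factor exactly, for every VC class and every closed set of allowed outputs. For unrestricted learners it is $2$, and every larger factor is attained with a remainder linear in $\eta$. For proper learners it is the Helly number $h$ of the class. We also show that a closed class has a deterministic proper learner if and only if $h$ and its VC dimension $d$ are finite, and that the worst-case realizable risk is $hd\eta$ up to one logarithmic factor. For halfspaces in $\mathbb R^m$, the optimal proper factor is $m+2$. Their proper realizable risk drops from $O(m^3\eta)$ to $\tilde O(m^2\eta)$, and to $\tilde\Theta(m\eta)$ if the learner has secret coins.

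**Keywords:** Targeted data poisoning, proper learning, agnostic learning, Helly number, partition aggregation.

## 1 Introduction

Learning algorithms are often trained on data that an outside party can alter. In a targeted poisoning attack [5], this party wants the trained classifier to fail on one example, which it knows and the learner does not. Small average error is no protection, because each target may be attacked with different changes. The learner needs most of its predictions to be both correct and hard to overturn.

The standard defense is partition aggregation, which trains classifiers on disjoint blocks of data and lets them vote [16, 20]. Learnability under targeted attacks was studied in [12], attacks with correct labels in [6], and pointwise certificates in [4]. Hanneke, Karbasi, Mahmoody, Mehalel and Moran [13] found the optimal realizable rate for unrestricted learners. Chornomaz, Koren, Moran and Waknine [9] found the optimal agnostic rate, up to logarithms, for randomized learners.

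This paper is mainly about deterministic learners, whose guarantees depend on no secret. We allow their output to be restricted to a prescribed set. The main case is proper learning, where the output must belong to the class being learned.

### 1.1 Motivation

Let $\mathcal H$ have VC dimension $d$, and let $\mathrm{OPT}$ be the smallest error in $\mathcal H$. By [13], some deterministic learner has risk under attack at most
$$c\cdot\mathrm{OPT}+O(d\eta)$$
for a numerical constant $c$, and no deterministic learner achieves $c<2$. That work left two problems open which we address here.

The first is the exact value of $c$. The second concerns proper learning, since a majority vote usually lies outside $\mathcal H$. The remedy in [13] is to project the vote back onto $\mathcal H$, which is possible when the Helly number $h$ of $\mathcal H$ is finite. This costs a factor $h$ twice. The projection only preserves votes that are won by a fraction $1-1/h$, and the blocks must be $h$ times smaller so that the adversary cannot disturb such votes. The resulting realizable bound is at best $O(h^2d\eta)$, and it is $O(m^3\eta)$ for halfspaces in $\mathbb R^m$. The known lower bound is $\Omega(d\eta)$, which does not show that the Helly number matters at all.

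### 1.2 Our contributions

- **The exact factor.** We define a number $\kappa$, depending on $\mathcal H$ and on the allowed outputs, and prove that it is the optimal multiplicative factor (Corollary 1). It equals $2$ for unrestricted learners, $h$ for proper learners, and $m+2$ for proper learners of halfspaces. Every factor above $\kappa$ is attained with a remainder linear in $d\eta$. This settles the first problem.

- **The worst-case rate of proper learning.** We show that exactly one of the two factors $h$ is necessary. Our deterministic proper learner has realizable risk $O(hd\eta\log(e+1/(d\eta)))$, and we construct classes on which every such learner has risk $\Omega(\min\{hd\eta,1\})$ (Theorems 2 and 6). We also characterize the closed classes that have a deterministic proper learner (Corollary 2).

- **Secret coins remove the Helly number.** Every VC class has a randomized proper learner with realizable risk $O(d\eta\log(e+1/(d\eta)))$, which is optimal up to the logarithm (Theorem 1).

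We do not find the exact realizable rate of deterministic proper learners for the particular class of halfspaces. We narrow it to between $m\eta$ and $\tilde O(m^2\eta)$.

## 2 Preliminaries

### 2.1 Definitions

An example is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$, and a classifier $f$ *errs on* $z$ if $f(x)\ne y$. Fix two sets of classifiers $\mathcal H\subseteq\mathcal F\subseteq\{0,1\}^{\mathcal X}$. The learner competes with $\mathcal H$ and must output a member of $\mathcal F$. It is *proper* if $\mathcal F=\mathcal H$ and *unrestricted* if $\mathcal F=\{0,1\}^{\mathcal X}$. Unless stated otherwise, $\mathcal H$ has finite VC dimension $d\ge1$.

For a distribution $D$ on examples, let $L_D(f)$ be the probability that $f$ errs, and let $\mathrm{OPT}(D)=\inf_{f\in\mathcal H}L_D(f)$. We call $D$ *realizable* if $\mathrm{OPT}(D)=0$. We write $\mathrm{dist}$ for the Hamming distance between sequences of length $n$. The adversary may replace $k$ examples, where $1\le k\le n$, and the learner knows $k$. We set
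$$\eta=k/n,\qquad \lambda=d\eta\,\log\Big(e+\frac1{d\eta}\Big).$$

**Definition 1.** The risk of a learner $A$ is
$$R(A,D)=\mathbb E_{S\sim D^n,\ z\sim D}\ \sup_{S':\ \mathrm{dist}(S,S')\le k}\ \mathbb P[A(S')\text{ errs on }z],$$
where the inner probability is over the coins of $A$.

Thus the adversary sees $S$ and $z$, but not the coins. For a deterministic learner, we say that $z$ is *attackable* at $S$ if the supremum equals $1$. The risk is then the probability that the test example is attackable.

The letter $C$ denotes a numerical constant that may change from line to line. We make the usual measurability assumptions of VC theory, which hold automatically when $\mathcal X$ is countable.

### 2.2 Obstructions and centers

**Definition 2.** An *obstruction* is a finite set $\Gamma$ of examples such that every $g\in\mathcal F$ errs on some member of $\Gamma$. Let
$$v(\Gamma)=\max\{\mathrm{OPT}(D):D\text{ is supported on }\Gamma\},\qquad \kappa=\sup_{\Gamma}\frac1{v(\Gamma)},$$
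where the supremum is over obstructions.

**Example 1.**

1. For unrestricted learners, a finite set is an obstruction exactly when it contains a pair $\{(x,0),(x,1)\}$. Such a pair has $v\ge1/2$, with equality when $\mathcal H$ takes both values at $x$. Hence $\kappa=2$.

2. Let $\mathcal F=\mathcal H$. Since $v$ increases with $\Gamma$, only obstructions that are minimal for inclusion matter. If $\Gamma$ is minimal and $z\in\Gamma$, some $f\in\mathcal H$ errs on $z$ and on no other member of $\Gamma$. So $\mathrm{OPT}(D)=\min_{z\in\Gamma}D(z)$ for $D$ supported on $\Gamma$, and $v(\Gamma)=1/|\Gamma|$. Hence $\kappa$ is the supremum $h$ of the sizes of minimal obstructions. We call $h$ the *Helly number* of $\mathcal H$. It is the hollow star number of [7].

3. The halfspaces $x\mapsto\mathbf 1[\langle w,x\rangle+b\ge0]$ on $\mathbb R^m$, with $w=0$ allowed, have $d=m+1$ and $h=m+2$. Kirchberger's theorem gives $h\le m+2$. The vertices of a simplex labeled $1$, together with its barycenter labeled $0$, form a minimal obstruction of this size.

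Our deterministic upper bounds need a mild regularity condition.

**Assumption 1.** Either $\mathcal F$ is closed in the product topology of $\{0,1\}^{\mathcal X}$, or $\mathcal F=\mathcal H$ is the class of halfspaces.

This covers unrestricted learners and all finite classes. Let $\mathcal H_z$ be the set of hypotheses in $\mathcal H$ that err on $z$. The next lemma is a version of the projection argument of [7, 14].

**Lemma 1.** *Let Assumption 1 hold and let $\kappa<\infty$. For every finitely supported distribution $\pi$ on $\mathcal H$, there is $g\in\mathcal F$ such that $\pi(\mathcal H_z)\ge1/\kappa$ for every example $z$ on which $g$ errs.*

We call such a $g$ a *center* of $\pi$. For unrestricted learners, the majority vote is a center.

## 3 Sample, weigh, center

Let $M_S(f)$ be the number of mistakes of $f$ on $S$. A finite set $T\subseteq\mathcal X$ partitions $\mathcal H$ into *cells*, where two hypotheses share a cell if they agree on $T$. We denote this partition by $\mathcal G(T)$.

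Fix $\varepsilon\in(0,1]$, and set $\gamma=\varepsilon/14$ and $\beta=\gamma/k$. On input $S=((x_j,y_j))_{j\le n}$, the randomized learner $\tilde A$ does the following.

1. Put each index in a set $J$ independently with probability $\beta$, and let $T_J=\{x_j:j\in J\}$.
2. In each cell $G\in\mathcal G(T_J)$, choose a minimizer $f_G$ of $M_S$, breaking ties by a fixed rule.
3. Output $f_G$ with probability proportional to $\exp(-\beta M_S(f_G))$.

The law $\pi_S$ of the output has finite support. The deterministic learner $\hat A$ outputs a center of $\pi_S$.

Running the exponential mechanism [18] on a cover built from a subsample is a known device [10, 9]. The direct analysis counts it as a failure whenever a poisoned example enters the subsample. This has probability about $\gamma$, so one would need $\gamma\lesssim1/\kappa$ before taking a center, and the second factor $\kappa$ would reappear.

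We avoid this by tracking, in every cell, the weight of the best hypothesis that errs on the target. A poisoned point in the subsample can at most double the total of these weights. The effect of the adversary is then purely multiplicative, and $\gamma$ can be a constant.

**Theorem 1 (Randomized version).** *The learner $\tilde A$ is proper and, for every $D$,*
$$R(\tilde A,D)\le(1+\varepsilon)\,\mathrm{OPT}(D)+\frac{C\lambda}{\varepsilon}.$$

Taking $\varepsilon=\min\{1,\sqrt\lambda\}$ recovers, for secret coins, the excess risk $\tilde O(\sqrt{d\eta})$ of [9]. Taking $\varepsilon=1$ gives the realizable risk $O(\lambda)$.

**Theorem 2 (Deterministic version).** *Let Assumption 1 hold and let $\kappa<\infty$. For every $D$,*
$$R(\hat A,D)\le(1+\varepsilon)\,\kappa\,\mathrm{OPT}(D)+\frac{C\kappa\lambda}{\varepsilon}.$$

The logarithm in $\lambda$ can be removed at the price of a worse dependence on $\kappa$ and $\varepsilon$. For this we use partition aggregation [16, 13], with plain empirical risk minimization in each block.

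**Theorem 3 (Linear remainder).** *Let Assumption 1 hold, let $\kappa<\infty$ and let $\varepsilon\in(0,1]$. There is a deterministic learner $A$ with outputs in $\mathcal F$ such that, for every $D$,*
$$R(A,D)\le(1+\varepsilon)\,\kappa\,\mathrm{OPT}(D)+\frac{C\kappa^3d\eta}{\varepsilon^2}.$$

For unrestricted learners, this gives $(2+\varepsilon)\mathrm{OPT}+O(d\eta/\varepsilon^2)$. In that case, the factor $2$ with the larger remainder $\tilde O(\sqrt{d\eta})$ can also be obtained by taking the majority prediction of the randomized learner of [9].

## 4 Optimality

Our lower bounds rest on one fact. If the distribution varies continuously, a deterministic learner must pass through a tie, where many different outputs are within reach of the adversary.

**Lemma 2.** *Let $\mathcal A$ be a finite set, and let $E_1,\dots,E_s$ cover $\mathcal A^n$. Let $u\mapsto D_u$ be a continuous map from the probability simplex in $\mathbb R^s$ to the distributions on $\mathcal A$. There is a $u$ such that, for all $i$ with $u_i>0$ and all $\delta\in(0,1)$,*
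$$\mathbb P_{w\sim D_u^n}\Big[\mathrm{dist}(w,E_i)\le\sqrt{n\log(2s/\delta)}\Big]\ge1-\delta.$$

The quantity $\mathrm{dist}(w,E_i)$ counts the replacements needed to force a given outcome. It is an analogue of the distance to instability of [11] and the fixed-threshold breakdown point of [3], and we use the fact that one replacement changes it by at most one. Concentration of measure was used to build poisoning attacks in [17]. Fixed points were used to force ties between the outputs of a learner in [8].

### 4.1 The agnostic factor

**Theorem 4.** *Let $\Gamma$ be an obstruction, let $\delta\in(0,1)$ and let $n\ge\log(2|\Gamma|/\delta)/\eta^2$. For every deterministic learner $A$ with outputs in $\mathcal F$, there is a distribution $D$ with*
$$\mathrm{OPT}(D)\le v(\Gamma)\qquad\text{and}\qquad R(A,D)\ge1-\delta.$$

Call a factor $c$ *attainable* if there is a function $\phi$, with $\phi(\eta)\to0$ as $\eta\to0$, such that the following holds. For all $n$ and $k$, some deterministic learner with outputs in $\mathcal F$ satisfies $R(A,D)\le c\,\mathrm{OPT}(D)+\phi(\eta)$ for every $D$.

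**Corollary 1.** *Under Assumption 1, the infimum of the attainable factors is $\kappa$. If $\kappa=\infty$, no factor is attainable.*

Indeed, Theorem 3 shows that every $c>\kappa$ is attainable. Conversely, if $c$ is attainable, Theorem 4 gives $1-\delta\le c\,v(\Gamma)+\phi(\eta)$ for every obstruction $\Gamma$ and for arbitrarily small $\delta$ and $\eta$. Hence $c\ge\kappa$. For unrestricted learners, the lower bound $2$ is due to [13].

### 4.2 Realizable proper learning

Every learner, even an unrestricted one with secret coins, has risk at least
$$\tfrac14(d-1)\min\{\eta/2,\,1/d\}\tag{1}$$
on some realizable distribution. We recall the argument, which follows [13]. Take a shattered set $x_0,\dots,x_{d-1}$. Give each $x_i$ with $i\ge1$ the mass $\min\{\eta/2,1/d\}$ and a uniformly random label, and put the remaining mass on $(x_0,0)$. With probability at least $1/2$, a given $x_i$ occurs at most $k$ times in the sample. The adversary can then overwrite all its copies with $(x_0,0)$, and the learner errs on it with probability $1/2$.

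The Helly number gives a second lower bound, which also holds for every class.

**Theorem 5.** *Let $\mathcal F=\mathcal H$ have a minimal obstruction of size $s+1\ge3$, and let $n\ge4\log(8s)/\eta^2$. Every deterministic proper learner has risk at least $\min\{s\eta/32,\,1/8\}$ on some realizable distribution.*

**Corollary 2.** *Let $\mathcal F=\mathcal H$ be closed, with $1\le d\le\infty$. The following are equivalent.*

1. *There are deterministic proper learners whose risk on realizable distributions is bounded, for all $n$ and $k$, by a function of $\eta$ that tends to $0$ with $\eta$.*
2. *Some finite factor is attainable.*
3. *Both $d$ and $h$ are finite.*

Here 3 implies 2 by Theorem 2, and 2 implies 1 by definition. If $d$ or $h$ is infinite, then (1) or Theorem 5 bounds the risk below by a constant for every $\eta$ and all large $n$. So 1 implies 3.

The two lower bounds only give the order $(d+h)\eta$, while Theorem 2 involves the product $hd$. Our last theorem shows that the product is necessary.

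**Theorem 6.** *For every $d\ge2$ and every even $h\ge4$, there is a closed class on a countable domain, with VC dimension $d$ and Helly number $h$, such that the following holds. If $n\ge4\log(4h)/\eta^2$, every deterministic proper learner has risk at least*
$$\min\{hd\eta/32,\ 1/4\}$$
*on some realizable distribution.*

The class has $h/2$ branches. A proper learner must commit to one branch and then identify $d$ values hidden in the data for that branch. At a tie, the adversary can choose the branch, so the hidden values of all branches are exposed at once. On the same class, an unrestricted learner has risk $O(d\eta)$, and a randomized proper learner has risk $O(\lambda)$.

For halfspaces in $\mathbb R^m$, Theorem 2 gives the deterministic proper realizable risk
$$O\Big(m^2\eta\,\log\Big(e+\frac1{m\eta}\Big)\Big).$$
This improves on the bound $O(m^3\eta)$ of [13] unless $\eta$ is exponentially small in $m$. For a fixed target risk, it raises the tolerated fraction of poison from order $1/m^3$ to order $1/(m^2\log m)$. With secret coins, Theorem 1 and (1) show that the dependence on $m$ is linear, up to the logarithm.

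## 5 Conclusion

The Helly number measures what a learner loses under targeted poisoning by being both deterministic and proper. It is the exact factor in front of $\mathrm{OPT}$ for every closed VC class, and in the worst case it also multiplies the realizable rate $d\eta$. Allowing either secret coins or unrestricted outputs removes the dependence on it.

Several questions remain. We do not know whether the logarithm in Theorem 2 is needed, or whether halfspaces have a deterministic proper learner with risk $\tilde O(m\eta)$. Theorems 4 to 6 do not cover learners whose coins are drawn after $D$ is fixed but are visible to the adversary. Finally, our results are statistical, and we make no claim that the proper learners run in polynomial time.

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $\Lambda=\{z:\pi(\mathcal H_z)<1/\kappa\}$. We need $g\in\mathcal F$ that is correct on all of $\Lambda$. If $\Gamma\subseteq\Lambda$ is finite and nonempty, and $D$ is supported on $\Gamma$, then
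$$\mathrm{OPT}(D)\le\mathbb E_{f\sim\pi}L_D(f)\le\max_{z\in\Gamma}\pi(\mathcal H_z)<1/\kappa.$$
So $v(\Gamma)<1/\kappa$, and $\Gamma$ is not an obstruction. Thus every finite subset of $\Lambda$ is classified correctly by some member of $\mathcal F$. If $\mathcal F$ is closed, it is compact, and the claim follows from the finite intersection property.

For halfspaces, let $K_y$ be the convex hull of $\{x:(x,y)\in\Lambda\}$. The previous paragraph shows that $K_0$ and $K_1$ are disjoint. The map $x\mapsto\pi(\mathcal H_{(x,0)})$ is a finite positive combination of indicators of closed sets, so it is upper semicontinuous. Hence $K_0$ is open. If both hulls are nonempty, the separation theorem gives an affine function that is negative on $K_0$ and nonnegative on $K_1$. Otherwise a constant classifier works. ∎

### 6.2 Proof of Theorem 1

For $G\subseteq\mathcal H$, let $W_S(G)=\max_{f\in G}e^{-\beta M_S(f)}$, with $W_S(\emptyset)=0$. Define
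$$Z_S(T)=\sum_{G\in\mathcal G(T)}W_S(G),\qquad q_S(T,z)=\frac1{Z_S(T)}\sum_{G\in\mathcal G(T)}W_S(G\cap\mathcal H_z),$$
and let $Q_S(z)=\mathbb E_J\,q_S(T_J,z)$. If $f_G$ errs on $z$, then $W_S(G)=W_S(G\cap\mathcal H_z)$. Therefore
$$\pi_S(\mathcal H_z)\le Q_S(z)\quad\text{for all }S\text{ and }z.\tag{2}$$

**Step 1: poisoning changes $Q$ by a bounded factor.** Adding a point $x'$ to $T$ splits each cell $G$ into at most two cells, and the larger of their weights is $W_S(G)$. The same holds after intersecting with $\mathcal H_z$. Hence
$$Z_S(T)\le Z_S(T\cup\{x'\})\le2Z_S(T),\qquad q_S(T\cup\{x'\},z)\le2q_S(T,z).\tag{3}$$

Let $S'$ differ from $S$ on a set $I$ of at most $k$ indices. Since $|M_S-M_{S'}|\le k$ and $\beta k=\gamma$, we have $q_{S'}(T,z)\le e^{2\gamma}q_S(T,z)$ for every $T$. The subsample of $S'$ indexed by $J$ consists of $T_{J\setminus I}$ and at most $|J\cap I|$ further points. The sets $J\cap I$ and $J\setminus I$ are independent, so (3) gives
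$$Q_{S'}(z)\le e^{2\gamma}\,\mathbb E\big[2^{|J\cap I|}\big]\,\mathbb E_J\,q_S(T_{J\setminus I},z)\le e^{2\gamma}(1+\beta)^k\,\mathbb E_J\,q_S(T_{J\setminus I},z).$$
Restricting to the event $J\cap I=\emptyset$ gives $Q_S(z)\ge(1-\beta)^k\,\mathbb E_J\,q_S(T_{J\setminus I},z)$. Since $(1+\beta)^k\le e^\gamma$ and $(1-\beta)^k\ge e^{-2\gamma}$, we obtain $Q_{S'}(z)\le e^{5\gamma}Q_S(z)$. By (2),
$$R(\tilde A,D)\le e^{5\gamma}\,\mathbb E_{S,z}\,Q_S(z).\tag{4}$$
From here on, only clean data appear.

**Step 2: $Q$ is close on average to the error probability.** For $z=(x,y)$, define
$$\Delta_S(T,x)=\frac1{Z_S(T)}\sum_{G\in\mathcal G(T)}\min\{W_S(G\cap\mathcal H_z),\,W_S(G\setminus\mathcal H_z)\},$$
which does not depend on $y$. If $f_G$ is correct on $z$, the minimum equals $W_S(G\cap\mathcal H_z)$. Thus
$$Q_S(z)\le\pi_S(\mathcal H_z)+\mathbb E_J\,\Delta_S(T_J,x).\tag{5}$$

Append $z$ to $S$ as example number $n+1$, and call the result $S^+$. We have $W_{S^+}\le W_S\le e^\beta W_{S^+}$, so $\Delta_S\le e^\beta\Delta_{S^+}$. Fix $J$ and let $U=J\cup\{n+1\}$. The weights $W_{S^+}$ do not depend on the order of the examples. By exchangeability,
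$$\mathbb E_{S,z}\,\Delta_{S^+}(T_J,x)=\frac1{|U|}\,\mathbb E_{S^+}\sum_{i\in U}\Delta_{S^+}(T_{U\setminus\{i\}},x_i).\tag{6}$$

Identify the cells of $\mathcal G(T_U)$ with their label vectors in $\{0,1\}^U$, and join two cells by an edge if they differ in exactly one coordinate. The cells of $\mathcal G(T_{U\setminus\{i\}})$ that are split by $x_i$ correspond to the edges in direction $i$. By (3), the sum in (6) is therefore at most
$$\frac2{Z_{S^+}(T_U)}\sum_{\text{edges }\{G,G'\}}\min\{W_{S^+}(G),W_{S^+}(G')\}.$$

By the lemma of Haussler, Littlestone and Warmuth [15], a subset of the Boolean cube with VC dimension at most $d$ spans at most $d$ times as many edges as it has vertices. Apply this to $\{G:W_{S^+}(G)>t\}$ and integrate over $t>0$. This bounds the sum over edges by $d\,Z_{S^+}(T_U)$, so (6) is at most $2d/(|J|+1)$.

Since $|J|$ is binomial, $\mathbb E[1/(|J|+1)]\le1/(\beta n)=\eta/\gamma$. We conclude that
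$$\mathbb E\,\Delta_S(T_J,x)\le2e^\beta d\eta/\gamma\le3\lambda/\gamma.\tag{7}$$

**Step 3: the error on clean data.** Let $f$ be the output of $\tilde A(S)$. Given $S$ and $J$, the entropy of the chosen cell equals $\beta\,\mathbb E[M_S(f)\mid S,J]+\log Z_S(T_J)$. It is at most $\log|\mathcal G(T_J)|$, while $Z_S(T_J)\ge\exp(-\beta\min_{\mathcal H}M_S)$. Hence
$$\mathbb E[M_S(f)\mid S,J]\le\min_{\mathcal H}M_S+\frac{\log|\mathcal G(T_J)|}{\beta}.$$
Sauer's lemma gives $\log|\mathcal G(T_J)|\le2d\log(e+|J|/d)$. Using Jensen's inequality, $\mathbb E|J|\le1/\eta$ and $\mathbb E\min_{\mathcal H}M_S\le n\,\mathrm{OPT}(D)$, we get
$$\mathbb E\,M_S(f)/n\le\mathrm{OPT}(D)+2\lambda/\gamma.\tag{8}$$

To pass to the true error, let
$$V=\sup_{g\in\mathcal H}\frac{(L_D(g)-M_S(g)/n)_+}{\sqrt{L_D(g)}},$$
with $0/0=0$. The relative deviation inequality of Vapnik and Chervonenkis [2] states that $\mathbb P[V>t]\le4\,\Pi(2n)e^{-nt^2/4}$, where $\Pi$ is the growth function of $\mathcal H$. Integrating gives
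$$\mathbb EV^2\le\frac4n\log\big(4e\,\Pi(2n)\big)\le C\,\frac dn\log\Big(e+\frac nd\Big)\le C\lambda.$$
The last step holds because $t\mapsto t\log(e+1/t)$ is increasing and $1/n\le\eta$.

Now $L_D(f)\le M_S(f)/n+V\sqrt{L_D(f)}\le M_S(f)/n+\gamma L_D(f)+V^2/(4\gamma)$. By (8),
$$\mathbb E_{S,z}\,\pi_S(\mathcal H_z)=\mathbb E\,L_D(f)\le\frac{\mathrm{OPT}(D)+C\lambda/\gamma}{1-\gamma}.\tag{9}$$
The theorem follows from (4), (5), (7) and (9), since $e^{5\gamma}/(1-\gamma)\le e^{7\gamma}\le1+\varepsilon$. ∎

### 6.3 Proof of Theorem 2

If $z$ is attackable at $S$ for $\hat A$, then $\pi_{S'}(\mathcal H_z)\ge1/\kappa$ for some $S'$ within distance $k$ of $S$. Markov's inequality gives
$$R(\hat A,D)\le\kappa\,\mathbb E_{S,z}\sup_{S':\ \mathrm{dist}(S,S')\le k}\pi_{S'}(\mathcal H_z)=\kappa\,R(\tilde A,D),$$
and Theorem 1 applies. ∎

### 6.4 Proof of Theorem 3

In this proof, let $\gamma=\varepsilon/4$ and $r=\lceil\kappa k/\gamma\rceil\le2\kappa k/\gamma$. If $r>n$, then $\kappa\eta/\varepsilon>1/8$ and the bound is trivial. Otherwise, form $r$ disjoint blocks of size $N=\lfloor n/r\rfloor$, so that $1/N\le4\kappa\eta/\gamma$. Let $f_1,\dots,f_r\in\mathcal H$ minimize the number of mistakes on the respective blocks, with the same tie-breaking rule. The learner outputs a center of their empirical distribution.

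Let $Y$ be the number of these hypotheses, computed on the clean sample, that err on $z$. The adversary affects at most $k\le\gamma r/\kappa$ blocks. So if $z$ is attackable, then
$$Y\ge\tau:=(1-\gamma)r/\kappa.$$
Note that $\tau\ge(1-\gamma)/\gamma\ge3$. Define the deterministic functions
$$p(z)=\mathbb P_S[f_1\text{ errs on }z],\qquad \psi(z)=\mathbb P[\mathrm{Bin}(r-1,p(z))\ge\tau-1],$$
and let $\theta=\mathbb E_z[p(z)\psi(z)]$. The blocks are independent and identically distributed, so
$$R(A,D)\le\frac{\mathbb E[Y\,\mathbf 1\{Y\ge\tau\}]}{\tau}=\frac{r\theta}{\tau}=\frac{\kappa\theta}{1-\gamma}.\tag{10}$$
Markov's inequality gives $\psi\le rp/(\tau-1)\le2\kappa p$, and hence $\mathbb E\psi^2\le2\kappa\theta$.

We now apply uniform convergence only where $\psi$ is large. A similar localization to the examples on which an empirical minimizer often errs appears in [1]. Let $\ell_f(z)$ be the indicator that $f$ errs on $z$. The functions $\psi\ell_f$, for $f\in\mathcal H$, have envelope $\psi$. For every probability measure $\nu$, their covering number in $L^2(\nu)$ at radius $t\|\psi\|_{L^2(\nu)}$ is at most $(C/t)^{Cd}$ for $t\in(0,1]$. This follows from the VC covering bound applied to the measure proportional to $\psi^2\nu$. The maximal inequality for classes with an envelope [19, Theorem 2.14.1] then gives
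$$\mathbb E\sup_{f\in\mathcal H}\Big|\mathbb E_z[\psi(z)\ell_f(z)]-\frac1N\sum_{j=1}^N\psi(z_j)\ell_f(z_j)\Big|\le C\sqrt{\frac{d\,\mathbb E\psi^2}{N}},$$
where $z_1,\dots,z_N$ is the first block.

Take $f=f_1$. The first term inside the absolute value has expectation $\theta$. Since $\psi\le1$, the second is at most the empirical error of $f_1$, whose expectation is at most $\mathrm{OPT}(D)$. Therefore
$$\theta\le\mathrm{OPT}(D)+C\sqrt{\frac{\kappa d\theta}{N}}\le\mathrm{OPT}(D)+\gamma\theta+\frac{C\kappa^2d\eta}{\gamma^2}.$$
Solve for $\theta$, substitute in (10), and use $(1-\gamma)^{-2}\le1+\varepsilon$. ∎

### 6.5 Proof of Lemma 2

The functions $g_i(u)=\big(D_u^n(E_i)-\frac1{2s}\big)_+$ are continuous. Their sum is at least $1/2$, because the sets $E_i$ cover $\mathcal A^n$. By Brouwer's theorem, the map $u\mapsto g(u)/\sum_ig_i(u)$ has a fixed point $u$ in the simplex. If $u_i>0$, then $D_u^n(E_i)>1/(2s)$.

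Fix such an $i$, and let $\Phi(w)=\mathrm{dist}(w,E_i)$. Changing one letter of $w$ changes $\Phi$ by at most one. By McDiarmid's inequality, each of the events $\Phi\ge\mathbb E\Phi+t$ and $\Phi\le\mathbb E\Phi-t$ has probability at most $e^{-2t^2/n}$. Since $\mathbb P[\Phi=0]>1/(2s)$, the second bound gives $\mathbb E\Phi\le\sqrt{n\log(2s)/2}$. By the first, with probability at least $1-\delta$,
$$\Phi\le\sqrt{n\log(2s)/2}+\sqrt{n\log(1/\delta)/2}\le\sqrt{n\log(2s/\delta)}.\qquad∎$$

### 6.6 Proof of Theorem 4

Write $\Gamma=\{z_1,\dots,z_s\}$. Let $D_u$ give mass $u_i$ to $z_i$, and let $E_i$ be the set of samples $S\in\Gamma^n$ for which $A(S)$ errs on $z_i$. These sets cover $\Gamma^n$ because $\Gamma$ is an obstruction.

Take $u$ from Lemma 2. The assumption on $n$ says that $\sqrt{n\log(2s/\delta)}\le k$. So every example in the support of $D_u$ is attackable with probability at least $1-\delta$, and $R(A,D_u)\ge1-\delta$. By definition, $\mathrm{OPT}(D_u)\le v(\Gamma)$. ∎

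### 6.7 Proof of Theorem 5

Let $\Gamma=\{z_0,\dots,z_s\}$ be a minimal obstruction, and let $\mu=\min\{s\eta/8,1/2\}$. Let $D_u$ give mass $1-\mu$ to $z_0$ and mass $\mu u_i$ to $z_i$ for $1\le i\le s$. Let $E_i$ be the set of $S\in\Gamma^n$ for which $A(S)$ errs on $z_i$ or on $z_0$. These sets cover $\Gamma^n$. Take $u$ from Lemma 2. With $\delta=1/4$, the distance in that lemma is at most $k/2$.

Choose $j$ with $u_j\le1/s$, and obtain $D$ from $D_u$ by moving the mass of $z_j$ to $z_0$. By minimality of $\Gamma$, the distribution $D$ is realizable. We can generate $S\sim D^n$ from $w\sim D_u^n$ by replacing every $z_j$ with $z_0$. The expected number of replacements is at most $n\mu/s\le k/8$, so $\mathrm{dist}(S,w)\le k/2$ with probability at least $3/4$.

Hence, for each $i$ with $u_i>0$, with probability at least $1/2$ one of $z_i$ and $z_0$ is attackable at $S$. Since $D(z_0)\ge\mu$, the $D$-mass of the attackable examples is always at least
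$$\sum_{1\le i\le s,\ i\ne j}\mu u_i\,\mathbf 1\{z_i\text{ or }z_0\text{ is attackable at }S\}.$$
Taking expectations gives $R(A,D)\ge\mu(1-1/s)/2\ge\mu/4$. ∎

### 6.8 Proof of Theorem 6

**The class.** Let $s=h/2$, write $[s]=\{1,\dots,s\}$, and let $\mathbb N=\{1,2,\dots\}$. The domain consists of points $x_0,x_1,\dots,x_s$ and of the triples $(i,b,t)\in[s]\times[d]\times\mathbb N$. For $i\in[s]$ and $c\in(\mathbb N\cup\{0\})^d$, let $f_{i,c}$ be the indicator of
$$\{x_i\}\cup\{(i,b,t):t\ne c_b\}.$$
Let $\mathcal H$ be the set of all $f_{i,c}$. We say that $f_{i,c}$, $x_i$ and the triples $(i,b,t)$ belong to *branch* $i$.

The class is closed. Indeed, $c\mapsto f_{i,c}$ is continuous when $\mathbb N\cup\{0\}$ is made compact by viewing $0$ as the point at infinity.

Its VC dimension is $d$. The set $\{(1,b,1):b\in[d]\}$ is shattered. Conversely, a shattered set can be labeled with ones only, so it lies in a single branch $i$. Suppose it contains $x_i$, or two triples with the same $b$. A hypothesis that labels these points $0$ belongs to another branch, and so labels the whole set $0$. The set then has no other point, and its size is at most $2\le d$. In the remaining case it has at most one triple for each $b$.

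Its Helly number is $2s$. Within branch $i$, an example imposes a constraint $c_b=t$, or a constraint $c_b\ne t$, or one that does not depend on $c$. An unsatisfiable set of such constraints has an unsatisfiable subset of size at most two. Taking the union over branches shows that every obstruction contains one of size at most $2s$. The set $\{((i,1,t),0):i\in[s],\ t\in\{1,2\}\}$ is a minimal obstruction of that size.

**Step 1: hidden values that the learner cannot protect.** Fix a deterministic proper learner $A$. Consider the alphabet $\mathcal A=\{0,1,\dots,s\}\cup([s]\times[d])$, and fix an integer $K>sd\,|\mathcal A|^n$. Each array $\sigma\in[K]^{[s]\times[d]}$ turns letters into examples:
$$i\mapsto(x_i,0),\qquad(i,b)\mapsto z^\sigma_{ib}:=((i,b,\sigma_{ib}),0).$$
Write $\sigma(w)$ for the sample obtained in this way from a word $w\in\mathcal A^n$. The *$(i,b)$-line* through $\sigma$ is the set of the $K$ arrays that agree with $\sigma$ outside the entry $(i,b)$.

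We claim that some $\sigma$ has the following property.

> (P) For every word $w$ and every $(i,b)$ such that $A(\sigma(w))$ belongs to branch $i$, there is a $\sigma'$ on the $(i,b)$-line through $\sigma$ such that $A(\sigma'(w))$ errs on $z^\sigma_{ib}$.

Fix $w$ and $(i,b)$. Suppose that two distinct arrays $\sigma,\sigma'$ on one $(i,b)$-line both violate the condition for this $w$ and $(i,b)$. Then $A(\sigma(w))$ belongs to branch $i$ and is correct on both $z^\sigma_{ib}$ and $z^{\sigma'}_{ib}$. This would require $c_b=\sigma_{ib}$ and $c_b=\sigma'_{ib}$, which is impossible. So at most a fraction $1/K$ of all arrays violate the condition for a given $w$ and $(i,b)$. A union bound over the $sd\,|\mathcal A|^n<K$ choices proves the claim. Fix $\sigma$ with property (P).

**Step 2: a tie between branches.** Let $a=\min\{\eta/8,\,1/(2sd)\}$ and $\mu=sda\le1/2$. For $u$ in the simplex of $\mathbb R^s$, define $D_u$ on $\mathcal A$ as follows. Each letter $(i,b)$ has mass $a$, each letter $i\in[s]$ has mass $\mu(u_i-\min_ju_j)$, and the letter $0$ has the remaining mass.

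The image of $D_u$ under $\sigma$ is realizable for every $u$. Indeed, if $u_i$ is a smallest coordinate, then $x_i$ has mass zero, and $f_{i,c}$ with $c_b=\sigma_{ib}$ makes no error.

Let $E_i$ be the set of words $w$ for which $A(\sigma(w))$ belongs to branch $i$. These sets cover $\mathcal A^n$ because $A$ is proper. Take $u$ from Lemma 2, and let $D$ be the image of $D_u$ under $\sigma$. Since $8s=4h$, the assumption on $n$ gives
$$\mathbb P_{w\sim D_u^n}[\mathrm{dist}(w,E_i)\le k/2]\ge3/4\quad\text{whenever }u_i>0.\tag{11}$$

**Step 3: the attack.** Suppose first that $\min_ju_j=0$. The examples $(x_i,0)$ with $u_i>0$ then have total mass $\mu$. Every hypothesis in branch $i$ errs on $(x_i,0)$, so (11) gives $R(A,D)\ge3\mu/4$.

Otherwise, (11) holds for every $i$. Fix $(i,b)$. The expected number of occurrences of this letter in $w$ is $na\le k/8$, so it occurs at most $k/2$ times with probability at least $3/4$. Thus, with probability at least $1/2$, this event holds and there is also a word $w'\in E_i$ with $\mathrm{dist}(w,w')\le k/2$.

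By (P), there is a $\sigma'$ on the $(i,b)$-line through $\sigma$ such that $A(\sigma'(w'))$ errs on $z^\sigma_{ib}$. The samples $\sigma(w)$ and $\sigma'(w')$ can differ only where $w$ and $w'$ differ, or where $w$ has the letter $(i,b)$. There are at most $k$ such positions, so $z^\sigma_{ib}$ is attackable at $\sigma(w)$. Summing over the $sd$ pairs $(i,b)$ gives $R(A,D)\ge\mu/2$.

In both cases, $R(A,D)\ge\mu/2=\min\{hd\eta/32,\,1/4\}$. ∎
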